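# Noise misleads all algorithms that break too little rotation symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth, Kotłowski, Jones and Amid proved that rotation invariant algorithms have error at least $L=\frac{d-1}{d}\frac{\sigma^2}{\sigma^2+m}$ when learning one of $d$ features from $md$ examples with noise variance $\sigma^2$. Their theorem requires an exactly invariant algorithm and exactly symmetric inputs.

We remove both requirements. For every algorithm and every input distribution, the error averaged over the $d$ features is at least
$$L\cdot\exp\Big(-\frac{4a}{d(d-1)}-\frac{2b}{d-1}\Big).$$
Here $a$ is the asymmetry of the inputs and initial weights, and $b$ is the asymmetry of the training rule, both measured in nats. So beating $L$ by a constant factor takes $\Omega(d^2)$ nats before the labels arrive, or $\Omega(d)$ nats afterwards.

The dependence on $b$ is asymptotically exact. A refinement that measures $a$ with small rotations is asymptotically tight within a factor of 3 in both parameters at once. As an application, we find the order of the width up to which the bound $L$ holds for fully connected networks with uniform or smooth non-Gaussian initial weights.

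---

A rotation invariant algorithm treats a single feature like any other unit weight vector. With noisy labels it therefore pays for estimating all $d$ coordinates, even when there are many more examples than features. Warmuth et al. (2024, Theorem 2) made this precise with the lower bound $L$. They also showed that multiplicative updates and "spindly" networks do better by a factor of about $d/\log d$.

Their proof replaces the sparse target by a uniformly random one, a step that needs exact symmetry. It no longer applies if we draw the initial weights from an interval, add a small coordinate-wise correction to the update, or tilt the input distribution. It also does not cover stopping at the iterate closest to the target. This leaves open whether a slight departure from symmetry already escapes the bound.

We show that it does not, and we determine how large the departure must be. Our lower bound holds for all algorithms and all input distributions, in every dimension. Under exact symmetry it equals $L$, including the factor $\frac{d-1}{d}$.

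The proof rotates the problem at random and tracks the entropy of the rotated target. The labels remove an amount of entropy that is controlled by their Fisher information. Asymmetric training removes at most $b$ further nats. Asymmetric inputs and initial weights are far less useful. They are fixed before the target feature is chosen, so their information is spread over all $d$ columns of the rotation.

### Additional related work:

Lower bounds for fewer examples than dimensions are due to Ng (2004), Warmuth and Vishwanathan (2005), Li et al. (2021) and Warmuth et al. (2021). The bound $L$ builds on Marchand (1993) and Dicker (2016), and the latter gives asymptotically exact constants for Gaussian inputs. Ghosh et al. (2026) prove an $\Omega(d/n)$ bound for logistic regression. All these results use exact symmetries. Abbe et al. (2024) show that the initial weight distribution can decide whether gradient descent learns a parity.

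Several of our tools are known.

- Bounding conditional entropy by Fisher information goes back to Efroimovich (1979). Aras et al. (2019) derive such bounds from logarithmic Sobolev inequalities, and we follow them, using the inequality of Brendle (2022).
- Converting entropy to squared error is Shannon's rate-distortion argument. Dytso and Cardone (2024) carry it out for the uniform distribution on the sphere.
- The inequality that spreads information over columns is due to Barthe et al. (2011), following Carlen et al. (2004).
- Relative entropy has been used to measure asymmetry in physics (Gour et al., 2009).

## 1 The lower bound method

### 1.1 Asymmetry and problem setup

Let $d\ge2$. A *rotation* is an element of $SO(d)$. Before seeing any labels, the learner holds a random matrix $S=[X;W]$ with $d$ columns. The $n$ rows of $X$ are the inputs. The rows of $W$, if any, are further vectors such as initial weights or unlabeled examples. The distribution of $S$ is arbitrary. We call $S$ *symmetric* if $SU^\top$ has the law of $S$ for every rotation $U$.

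When the target is feature $i$, the labels are
$$y=Xe_i+\xi,\qquad \xi\sim N(0,\sigma^2I_n)\ \text{ independent of }S.$$
An *algorithm* $A$ maps $(S,y)$ to a distribution $A(S,y)$ on $\mathbb R^d$, from which its output $\hat w$ is drawn. It is *invariant* if $A(SU^\top,y)$ is always the image of $A(S,y)$ under $U$. Its *error* on target $i$ is $\mathrm{err}_i=\mathbb E\|\hat w-e_i\|^2$. A bar denotes the average over $i$.

In the *stacked design* of Warmuth et al. (2024), $X$ consists of $m$ copies of $\sqrt d\,V$, where $V$ is a Haar distributed orthogonal matrix. For a general design we set
$$m=\begin{cases}\mathbb E\|X\|_F^2/d^2&\text{if the law of $X^\top X$ is invariant under conjugation by rotations,}\\ \mathbb E\|X\|_{\rm op}^2/d&\text{otherwise.}\end{cases}$$
Thus $m=n/d$ whenever $X^\top X=nI_d$, and also for i.i.d. rotationally symmetric inputs with identity covariance. Throughout,
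$$\Lambda=1+\frac m{\sigma^2},\qquad L=\frac{d-1}{d\,\Lambda}.$$

Nonlinear predictors are covered as well. Let the test point $x$ be a random row of the stacked design, or an independent rotationally symmetric vector with $\mathbb E xx^\top=I_d$. Assign to a predictor $\hat y$ the vector $\hat w=\mathbb E_x[x\,\hat y(x)]$. This map commutes with rotations, and Bessel's inequality gives
$$\mathbb E_x(\hat y(x)-x^\top e_i)^2\ge\|\hat w-e_i\|^2.$$
If a randomized predictor is only invariant at each test point separately, we first average over its internal randomness. This cannot increase its error.

The **asymmetry of the algorithm** is
$$b_i=\inf_{B\text{ invariant}}\ \mathbb E\,\mathrm{KL}\big(A(S,y)\,\|\,B(S,y)\big),$$
where $y$ is generated from target $i$.

The asymmetry of $S$ is the amount it reveals about a random rotation applied to it. Define
$$D_{jl}f(U)=\frac{d}{ds}f\big(Ue^{s(e_je_l^\top-e_le_j^\top)}\big)\Big|_{s=0},$$
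so that $\Delta=\sum_{j<l}D_{jl}^2$ is the Laplacian of $SO(d)$. Let $\nu_\varepsilon$ be the heat kernel of $\Delta$, started at the identity, at time $t=\varepsilon^2/(2(d-1))$. Let $\nu_\infty$ be Haar measure.

If $R\sim\nu_\varepsilon$ and $x$ is a unit vector, then $Rx$ follows the heat kernel of the sphere at time $t$. In particular $\mathbb E Rx=e^{-\varepsilon^2/2}x$, so $\mathbb E\|Rx-x\|^2\le\varepsilon^2$. The **asymmetry of $S$ at scale $\varepsilon$** is the mutual information
$$a_\varepsilon=I(R;SR^\top),\qquad R\sim\nu_\varepsilon\text{ independent of }S.$$

We will repeatedly use the standard inequality
$$I(R;T)\le\mathbb E\,\mathrm{KL}(P_{T|R}\,\|\,Q)\qquad\text{for every distribution }Q.\tag{1}$$
It shows that $a_\varepsilon\le\mathrm{KL}(P_S\|Q)$ for every symmetric law $Q$. So $a_\varepsilon=0$ when $S$ is symmetric.

### 1.2 Lower bound for arbitrary algorithms

**Theorem 1.** *For every distribution of $S$, every algorithm and every $\varepsilon\in(0,\infty]$,*
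$$\overline{\mathrm{err}}\ \ge\ \frac{d-1}{d}\cdot\frac{1}{\Lambda+\varepsilon^{-2}}\cdot\exp\Big(-\frac{4a_\varepsilon}{d(d-1)}-\frac{2\bar b}{d-1}\Big).$$
*Each individual $\mathrm{err}_i$ satisfies the same bound with the exponent replaced by $-2(a_\varepsilon+b_i)/(d-1)$.*

The formula in the abstract is the case $\varepsilon=\infty$. For an invariant algorithm and symmetric $S$ we get $\mathrm{err}_1\ge L$. On the stacked design this is Theorem 2 of Warmuth et al. (2024). For i.i.d. inputs it improves the bound $\big(\sigma^2/(e(\sigma^2+m/2))\big)^{d/(d-1)}$ of their Appendix C.

The proof is in Appendix A. We rotate the problem by $GR$, where $G$ is Haar distributed and revealed, while $R\sim\nu_\varepsilon$ is hidden. We then bound the entropy of $GRe_i$ given $G$, the rotated data and the rotated output. Revealing $G$ costs the term $\varepsilon^{-2}$. In return, $S$ is charged only for the asymmetry that rotations of size $\varepsilon$ can detect.

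**Corollary 2.**

*(a) Let $S$ be symmetric and let $\hat w_1,\dots,\hat w_N$ be outputs of invariant algorithms, with arbitrary dependence among them. Then*
$$\mathbb E\min_j\|\hat w_j-e_1\|^2\ge L\,N^{-2/(d-1)}.$$

*(b) Fix an invariant algorithm for the stacked design (with $W$ empty), and let $0<c<1$. The set of matrices $V$ on which its average error is at most $cL$ has Haar measure at most $c^{\,d(d-1)/4}$.*

**Proof.** (a) Given the data, the law of the best candidate is at most $N$ times the uniform mixture of the $N$ laws. That mixture is invariant, so $b_1\le\ln N$.

(b) Suppose the set has measure $p>0$, and condition $V$ on it. By (1), $a_\infty\le\ln(1/p)$. Theorem 1 then gives $cL\ge L\,p^{4/(d(d-1))}$. ∎

By (a), an oracle that chooses among $e^{o(d)}$ stopping times, seeds and hyperparameters gains nothing asymptotically. Warmuth et al. (2024) observed that their bound fails on any fixed design, because an algorithm can be tailored to it. By (b), one algorithm can exploit only an $e^{-\Omega(d^2)}$ fraction of the designs in this way, once the target feature is unknown.

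The theorem also covers perturbed training. Consider gradient descent with learning rate $\eta$ on a network with a fully connected input layer, where every parameter receives independent $N(0,\tau^2)$ noise in each step. Add an arbitrary correction $\Gamma_t$ to the $t$-th gradient, such as an $\ell_1$ term. The chain rule for relative entropy, applied against the uncorrected run, gives
$$b_i\le\frac{\eta^2}{2\tau^2}\sum_t\mathbb E\|\Gamma_t\|^2.$$
For symmetric $S$, the error stays above $(1-o(1))L$ as long as this quantity is $o(d)$.

### 1.3 Lower bound for networks with i.i.d. initialization

Consider a network $f(w_1^\top x,\dots,w_h^\top x,\theta)$ trained by gradient descent, and let the rows of $W$ be the initial vectors $w_1,\dots,w_h$. The remaining parameters $\theta$ are initialized independently of $S$. Additional input units that start at zero are allowed.

Rotating $X$ and $W$ together rotates the whole first-layer trajectory (Warmuth et al., 2021). So $b_i=0$ for every initial distribution, and only $a_\varepsilon$ has to be bounded.

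**Theorem 3.** *Let $X$ be symmetric and independent of $W$. Up to a common scale, let the entries of $W$ be i.i.d. with an even density $\mu$ of variance 1. For any upper layers, loss, learning rates and number of steps:*

*(a) If $\mu$ is unimodal and bounded by $K$, then*
$$\mathrm{err}_1\ge L\,e^{-2\gamma^{2/3}},\qquad \gamma=\frac{12Kh}{(d-1)\sqrt\Lambda}.$$

*(b) If $\mu$ is absolutely continuous with $J=\int\mu'^2/\mu<\infty$, then*
$$\mathrm{err}_1\ge L\,e^{-2\gamma^{1/2}},\qquad \gamma=\frac{2(J-1)h}{(d-1)\Lambda}.$$

Part (a) covers uniform and truncated normal weights, and gives $(1-o(1))L$ for $h=o(d\sqrt\Lambda)$. Part (b) gives the same for $h=o(d\Lambda)$. The proof in Appendix B shows that $a_\varepsilon$ is $O(hd\varepsilon)$ in the first case and $O(hd\varepsilon^2)$ in the second.

## 2 Upper bounds

We now show that the exponents of Theorem 1 and the widths of Theorem 3 cannot be improved. This section uses the stacked design.

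### 2.1 Upper bound for prescribed asymmetries

**Theorem 4.** *Let $\varepsilon=\Lambda^{-1/2}$. For all $a,b\ge0$ there are a matrix $W$ and an algorithm such that $a_\varepsilon\le a$ and, for every $i$, $b_i\le b$ and*
$$\mathrm{err}_i\le\frac{3}{2\Lambda}\exp\Big(-\frac{4a}{d(d-1)}-\frac{2b}{d}\Big)+C\sqrt d\,e^{-cd\min\{1,\,m/\sigma^2\}}.$$
*Here $C,c>0$ are absolute constants. If $a=0$, then $W$ is empty and the factor $3/2$ can be dropped.*

**Proof sketch** (full proof in Appendix C). The rows of $W$ are the coordinate axes after a small random rotation. An invariant algorithm finds the row that best fits the labels and averages it with the least squares solution. We then spend the budget $b$ on a noisy move toward the corresponding coordinate axis.

Fix $m/\sigma^2$, take $a=\alpha d^2$ and $b=\beta d$, and let $d\to\infty$. By Theorems 1 and 4, the smallest achievable error under these budgets is asymptotically between $\frac12$ and $\frac32$ times
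$$\frac{\sigma^2}{\sigma^2+m}\,e^{-4\alpha-2\beta}.$$
If $S$ is required to be symmetric, the smallest error converges to exactly $\frac{\sigma^2}{\sigma^2+m}e^{-2\beta}$.

### 2.2 Upper bound for a wide fully connected network

**Theorem 5.** *Let $\mu$ be an even, non-Gaussian density with variance 1 and finite fourth moment. Put $h_*=d\sqrt m/\sigma$ if $\mu$ is uniform, and $h_*=dm/\sigma^2$ otherwise. Let $m\ge4\sigma^2$ and $h\ge h_*$. There is a smooth network as in Section 1.3, with initial weights drawn from $\mu$, that after one step of gradient descent on the square loss satisfies*
$$\mathrm{err}_1\le C_\mu\,L\,\Big(\frac1d+\frac{\sigma^2}{m}+\Big(\frac{h_*}{h}\Big)^{2/3}\Big).$$

**Proof sketch** (full proof in Appendix D). The gradient step computes the least squares solution $v$ and its inner products with the initial weights. The network then predicts with $v+\frac1h\sum_j\psi(w_j^\top v)w_j$. For non-Gaussian $\mu$, we can choose $\psi$ so that the sum cancels the noise of $v$ orthogonal to the target, to first order. This is a step of the FastICA type (Hyvärinen, 1999), applied to the initial weights.

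Suppose $d\to\infty$ and $m/\sigma^2\to\infty$, and let $\mu$ be as in Theorem 5 and either uniform or of finite Fisher information. Then $h_*$ is the threshold. For $h/h_*\to0$ every network has error at least $(1-o(1))L$, and for $h/h_*\to\infty$ some network has error $o(L)$.

## 3 Open problems

A factor of 3 remains between Theorems 1 and 4 when $a>0$. Moreover, Theorem 4 restricts $a_\varepsilon$ at the scale $\varepsilon=\Lambda^{-1/2}$. We do not know the optimal error when $a_\infty$ is restricted instead.

Theorem 1 is vacuous when the asymmetries are infinite, as is typical for discrete inputs and for noiseless coordinate-wise updates. Is there a measure that stays finite for such updates and separates those that favor sparse targets from those that do not?

Finally, the function $\psi$ in Theorem 5 is designed for the purpose. We do not know whether standard ReLU networks can exploit their initialization in the same way.

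## Appendix A. Proof of the lower bound Theorem 1

Write $k=d-1$. For a density $p$ with respect to Riemannian volume, let
$$H(p)=-\int p\ln p,\qquad \mathcal J(p)=\int\frac{\|\nabla p\|^2}{p}.$$
Conditional entropy is $H(u\mid T)=H(u)-I(u;T)$.

We use three standard facts about the heat semigroup $P_t=e^{t\Delta}$ on a closed $N$-dimensional manifold of nonnegative Ricci curvature. They apply to the sphere and to $SO(d)$. The first follows by integrating the inequality of Li and Yau (1986). For the others see Bakry et al. (2014).

- **(F1)** The heat kernel at time $t$ has $\mathcal J\le N/(2t)$.
- **(F2)** We have $\frac{d}{dt}H(P_tp)=\mathcal J(P_tp)\le\mathcal J(p)$.
- **(F3)** Under the heat kernel at time $t$, every 1-Lipschitz function is sub-Gaussian with variance proxy $2t$.

**Lemma 6.** *Let $u$ have density $p$ on the unit sphere of $\mathbb R^d$.*

*(a) If $p$ is smooth and positive, then $H(p)\ge\frac k2\ln\frac{2\pi ek}{k^2+\mathcal J(p)}$.*

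*(b) We have $H(p)\le\Phi(\mathbb E\|u-\mathbb Eu\|^2)$, where $\Phi(D)=\frac k2\ln\frac{2\pi eD}{k}+\frac D2$.*

**Proof.** (a) Brendle (2022, Theorem 1) proves the following. If $f$ is a smooth positive probability density on a closed $k$-dimensional submanifold of Euclidean space with mean curvature vector $\vec H$, then
$$-H(f)+k+\tfrac k2\ln(4\pi)\le\mathcal J(f)+\int f\|\vec H\|^2.$$
Apply this to the law of $su$ on the sphere of radius $s$, where $\|\vec H\|=k/s$. We obtain
$$-H(p)-k\ln s+k+\tfrac k2\ln(4\pi)\le\frac{\mathcal J(p)+k^2}{s^2}.$$
Now take $s^2=2(\mathcal J(p)+k^2)/k$.

(b) We may assume $\mathbb Eu=re_1$ with $0\le r<1$, so that $\mathbb E\|u-\mathbb Eu\|^2=1-r^2$. Let $Z(x)=\int e^{xu_1}du$, integrated over the sphere. Then $\rho=(\ln Z)'$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. Gibbs' inequality gives
$$H(p)\le F(r):=\min_{x\ge0}\big[\ln Z(x)-xr\big],\qquad F'(r)=-\rho^{-1}(r).$$
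The spherical Laplacian of $e^{xu_1}$ is $(x^2(1-u_1^2)-kxu_1)e^{xu_1}$, and it integrates to zero. Hence
$$\rho'=1-\rho^2-k\rho/x.$$

Let
$$g(r)=r+\frac{kr}{1-r^2}=\frac{r(d-r^2)}{1-r^2},$$
which is the approximation to $\rho^{-1}$ proposed by Banerjee et al. (2005). We claim that $\rho^{-1}\le g$. At any $x>0$ with $g(\rho(x))<x$, the differential equation gives $\rho'>(1-\rho^2)^2/(d-\rho^2)$. Also,
$$g'(\rho)=\frac{d-\rho^2+(k-1)\rho^2+\rho^4}{(1-\rho^2)^2}\ge\frac{d-\rho^2}{(1-\rho^2)^2}.$$
So the function $g(\rho(x))-x$ vanishes at $0$ and has positive derivative wherever it is negative. It is therefore never negative, which proves the claim.

Since $\frac{d}{dr}\Phi(1-r^2)=-g(r)$, the difference $F(r)-\Phi(1-r^2)$ is nondecreasing. Laplace's method gives $Z(x)\sim e^x(2\pi/x)^{k/2}$ as $x\to\infty$. Choosing $x=k/(2(1-r))$ and letting $r\to1$ yields
$$F(r)\le\tfrac k2+\tfrac k2\ln\tfrac{4\pi(1-r)}{k}+o(1)=\Phi(1-r^2)+o(1).$$
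So the difference is at most $0$ for all $r$. ∎

The next lemma is the entropic form of a Brascamp–Lieb inequality of Barthe et al. (2011). We include their semigroup argument for this special case.

**Lemma 7.** *If $R\sim\nu_\varepsilon$ and $T$ is jointly distributed with $R$, then $\sum_iI(Re_i;T)\le2I(R;T)$.*

**Proof.** Let $\varepsilon<\infty$, with corresponding time $t$. For each $i$, let $\phi_i$ be a smooth function on $SO(d)$ that depends only on column $i$. For $0\le s\le t$ put
$$g_i=\ln P_{t-s}e^{\phi_i},\qquad \Psi=\exp\Big(\tfrac12\sum_ig_i\Big).$$
Then $g_i$ also depends only on column $i$, so $D_{jl}g_i=0$ unless $i\in\{j,l\}$. Using $\partial_sg_i=-\Delta g_i-\sum_{j<l}(D_{jl}g_i)^2$, we get
$$\frac{(\partial_s+\Delta)\Psi}{\Psi}=\sum_{j<l}\Big[\tfrac14(D_{jl}g_j+D_{jl}g_l)^2-\tfrac12(D_{jl}g_j)^2-\tfrac12(D_{jl}g_l)^2\Big]\le0.$$
So $P_s\Psi$ is nonincreasing in $s$. Comparing $s=t$ with $s=0$ at the identity gives
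$$\ln\mathbb E_{\nu_\varepsilon}e^{\frac12\sum_i\phi_i}\le\tfrac12\sum_i\ln\mathbb E_{\nu_\varepsilon}e^{\phi_i}.$$
Letting $t\to\infty$ extends this to $\varepsilon=\infty$.

By the Donsker–Varadhan formula, every law $\pi$ on $SO(d)$ now satisfies
$$2\,\mathrm{KL}(\pi\|\nu_\varepsilon)\ge\sum_i\big[\mathbb E_\pi\phi_i-\ln\mathbb E_{\nu_\varepsilon}e^{\phi_i}\big].$$
The supremum of the $i$-th term over $\phi_i$ is the relative entropy between the laws of column $i$. Take $\pi$ to be the law of $R$ given $T$, and average over $T$. ∎

**Proof of Theorem 1.** Fix $i$. We may assume that $m$, $a_\varepsilon$, $b_i$ and $\mathrm{err}_i$ are finite. Draw $G\sim\nu_\infty$ and $R\sim\nu_\varepsilon$, independently of each other and of $(S,y,\hat w)$. Define
$$U=GR,\quad u=Ue_i,\quad S'=SU^\top,\quad X'=XU^\top,\quad \hat u=U\hat w.$$
Then $y=X'u+\xi$ and $\mathbb E\|\hat u-u\|^2=\mathrm{err}_i$.

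Let $M=X'^\top X'$ in the first case of the definition of $m$, and $M=\|X'\|_{\rm op}^2I_d$ in the second. In both cases:

- $M$ is a function of $S'$, and $M\succeq X'^\top X'$;
- $M$ is independent of $(G,R)$, and $\mathbb EM=md\,I_d$.

For the analysis we introduce extra labels $y^+=X^+u+\xi^+$, where $X^+=(M-X'^\top X')^{1/2}$ and $\xi^+\sim N(0,\sigma^2I_d)$ is fresh noise. Put
$$z=X'^\top y+X^+y^+.$$
Given $(G,R,S)$, the vector $z$ has law $N(Mu,\sigma^2M)$. As functions of $u$, the likelihood of $(y,y^+)$ given $S'$ and the likelihood of $z$ given $M$ are both proportional to
$$\ell(u)=\exp\big((z^\top u-\tfrac12u^\top Mu)/\sigma^2\big).$$

**The labels.** Let $p_G$ be the density of $u$ given $G$. It is a spherical heat kernel, so (F1) gives $\mathcal J(p_G)\le k^2/\varepsilon^2$. For $\varepsilon=\infty$ it is constant and the same bound holds.

The density of $u$ given $(G,M,z)$ is proportional to $p_G\ell$, and is smooth and positive. The spherical gradient of its logarithm at $u$ is
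$$\nabla\ln p_G(u)+(I_d-uu^\top)(z-Mu)/\sigma^2.$$
The second term has mean zero given $(G,u,M)$. Its expected squared norm is
$$\mathbb E\operatorname{tr}\big((I_d-uu^\top)M\big)/\sigma^2=kmd/\sigma^2.$$
So the expected value of $\mathcal J$ for this posterior is at most $k\lambda$, where
$$\lambda=md/\sigma^2+k/\varepsilon^2.$$
Lemma 6(a) and Jensen's inequality give
$$H(u\mid G,M,z)\ge\frac k2\ln\frac{2\pi e}{k+\lambda}.\tag{2}$$

**The asymmetry of $S$.** Let $a^{(i)}=I(Re_i;SR^\top)$. The vector $z$ is independent of $S'$ given $(u,G,M)$, and $M$ is a function of $S'$. Hence
$$I(u;S'\mid G,M,z)\le I(u,z;S'\mid G,M)=I(u;S'\mid G,M)\le I(u;S'\mid G)=a^{(i)}.$$
Since $z$ is sufficient for $u$ given $S'$,
$$H(u\mid G,S',y)\ge H(u\mid G,S',y,y^+)=H(u\mid G,S',z)\ge H(u\mid G,M,z)-a^{(i)}.\tag{3}$$

**The asymmetry of the algorithm.** Given $(G,R,S',y)$, the law of $\hat u$ is the image of $A(S,y)$ under $U$. For invariant $B$, the image of $B(S,y)$ under $U$ is $B(S',y)$, which is determined by $(S',y)$. Applying (1) conditionally on $(G,S',y)$ gives
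$$I(u;\hat u\mid G,S',y)\le I(R;\hat u\mid G,S',y)\le\mathbb E\,\mathrm{KL}\big(A(S,y)\|B(S,y)\big).$$
Take the infimum over $B$ and combine with (2) and (3):
$$H(u\mid G,S',y,\hat u)\ge\frac k2\ln\frac{2\pi e}{k+\lambda}-a^{(i)}-b_i.\tag{4}$$

**From entropy to error.** Write $D=\mathrm{err}_i$ and $x=2(a^{(i)}+b_i)/k$. The function $\Phi$ is concave and increasing, and the conditional mean minimizes squared error. So Lemma 6(b) bounds the left side of (4) by $\Phi(D)$. Rearranging gives
$$D(k+\lambda)e^x\ge ke^{-D/k}\ge k-D.$$
Since $x\ge0$ and $k+1+\lambda\le d(\Lambda+\varepsilon^{-2})$,
$$\mathrm{err}_i\ge\frac{k}{(k+\lambda)e^x+1}\ge\frac{d-1}{d}\cdot\frac{e^{-x}}{\Lambda+\varepsilon^{-2}}.$$
The bound for a single target follows from $a^{(i)}\le a_\varepsilon$. For the average, Lemma 7 gives $\frac1d\sum_ia^{(i)}\le2a_\varepsilon/d$, and we use the convexity of $e^{-x}$. ∎

## Appendix B. Proof of the lower bound Theorem 3

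For each $i$, some signed permutation of determinant 1 maps $e_1$ to $e_i$, and it preserves the law of $S$. The algorithm is invariant, so all targets have the same error.

Because $X$ is symmetric and independent of $W$, the matrix $XR^\top$ is independent of $(R,W)$. The rows of $WR^\top$ are independent given $R$. Therefore
$$a_\varepsilon=I(R;WR^\top)\le h\,I(R;R\omega),$$
where $\omega\in\mathbb R^d$ has i.i.d. coordinates with density $\mu$.

**(a) Unimodal densities.** An even unimodal density is a mixture of centered uniform densities. So there are i.i.d. scales $c_1,\dots,c_d$ such that, given the scales, $\omega$ is uniform on $\prod_l[-c_l,c_l]$. Moreover $\mathbb E[1/(2c_l)]=\mu(0+)\le K$.

The scales are independent of $R$, so $I(R;R\omega)\le I(R;R\omega\mid c)$. Given $(R,c)$, the vector $R\omega$ is uniform on a set of volume $\prod_l2c_l$. Apply (1) with the reference density
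$$\prod_l\frac{e^{-(|x_l|-c_l)_+/\varepsilon}}{2c_l+2\varepsilon}.$$
This gives
$$I(R;R\omega)\le\sum_l\mathbb E\Big[\ln\Big(1+\frac\varepsilon{c_l}\Big)+\frac{(|(R\omega)_l|-c_l)_+}{\varepsilon}\Big].$$

Write $(R\omega)_l=R_{ll}\omega_l+\eta_l$. Then $\eta_l$ is independent of $(c_l,\omega_l)$, and
$$\mathbb E\eta_l^2=\mathbb E(1-R_{ll}^2)\le2\,\mathbb E(1-R_{ll})\le\varepsilon^2.$$
We have $|(R\omega)_l|\le|\omega_l|+|\eta_l|$. Given $c_l$ and $\eta_l$, the mean of $(|\omega_l|+|\eta_l|-c_l)_+$ is at most $\eta_l^2/(2c_l)$. So each summand is at most $2K\varepsilon+K\varepsilon$, and $a_\varepsilon\le3Khd\varepsilon$.

Theorem 1 with $\varepsilon=x/\sqrt\Lambda$ now gives
$$\mathrm{err}_1\ge L\,\frac{e^{-\gamma x}}{1+x^{-2}}\ge L\,e^{-\gamma x-x^{-2}}.$$
Take $x=\gamma^{-1/3}$.

**(b) Finite Fisher information.** Let $p$ be the density of $\omega/\|\omega\|$ given $\|\omega\|$. The norm is independent of $R$ and is preserved by it. So by (F2),
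$$I(R;R\omega)=\mathbb E\big[H(P_tp)-H(p)\big]\le t\,\mathbb E\mathcal J(p).$$
Let $s=\mu'/\mu$. Then $\mathbb Es(\omega_1)^2=J$ and $\mathbb E\,\omega_1s(\omega_1)=-1$, and so
$$\mathbb E\mathcal J(p)=\sum_{j<l}\mathbb E\big(\omega_js(\omega_l)-\omega_ls(\omega_j)\big)^2=d(d-1)(J-1).$$
Hence $a_\varepsilon\le hd(J-1)\varepsilon^2/2$. Theorem 1 with $\varepsilon=x/\sqrt\Lambda$ gives $\mathrm{err}_1\ge L\,e^{-\gamma x^2-x^{-2}}$. Take $x=\gamma^{-1/4}$, or let $x\to\infty$ if $\gamma=0$. ∎

## Appendix C. Upper bound for prescribed asymmetries: Proof of Theorem 4

Let $s=m/\sigma^2$. The least squares solution is
$$v=X^\top y/n=e_i+\zeta,\qquad \zeta\sim N\big(0,I_d/(sd)\big).$$
Define $\delta\in(0,\infty]$ by
$$\Lambda+\delta^{-2}=\Lambda\exp\Big(\frac{4a}{d(d-1)}\Big).$$

**The matrix $W$.** Suppose $\delta^2<2$. Draw $Q\sim\nu_\delta$ independently of $X$, and let the rows of $W$ be $q_j=Qe_j$. Put $r=e^{-\delta^2/2}>1/e$ and $\tau=1/(e^{\delta^2}-1)$. Then $q_j/r$ has mean $e_j$ and total variance $1/\tau$.

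The product $RQ$ follows the heat kernel at the sum of the two times. Facts (F1) and (F2) on $SO(d)$, which has dimension $d(d-1)/2$, give
$$a_\varepsilon=H(RQ)-H(Q)\le\frac{d(d-1)}4\ln\Big(1+\frac{\varepsilon^2}{\delta^2}\Big)=a.$$

If instead $\delta^2\ge2$, let $W$ be empty and put $q_j=e_j$, $r=1$ and $\tau=0$.

In both cases $\tau\ge\delta^{-2}-\frac12$, because $1/(e^x-1)\ge1/x-1/2$. Since $\Lambda\ge1$, it follows that
$$D_0:=\frac1{\Lambda+\tau}\le\frac{3}{2(\Lambda+\delta^{-2})}=\frac{3}{2\Lambda}\exp\Big(-\frac{4a}{d(d-1)}\Big).\tag{5}$$
For $a=0$ we have $D_0=1/\Lambda$.

**The invariant stage.** Define
$$\bar w_j=\frac{sv+\tau q_j/r}{\Lambda+\tau},\qquad \hat\imath=\arg\max_jq_j^\top v,\qquad \bar w=\bar w_{\hat\imath}.$$
The map from the data to $\bar w$ is an invariant algorithm. Indeed, rotations preserve $\hat\imath$ when $W$ is nonempty, and $\bar w$ does not depend on $\hat\imath$ when $W$ is empty. Adding squared bias and variances gives
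$$\mathbb E\|\bar w_i-e_i\|^2=\frac{1+s+\tau}{(\Lambda+\tau)^2}=D_0.$$

The score $q_j^\top v$ has mean $r$ for $j=i$ and mean $0$ otherwise. By (F3), it is sub-Gaussian with variance proxy at most $2/(d-1)+1/(sd)$. A union bound over deviations of size $r/2$ gives
$$p:=\Pr(\hat\imath\ne i)\le d\,e^{-2cd\min\{1,s\}}$$
for an absolute constant $c>0$.

Let $D=\mathbb E\|\bar w-e_{\hat\imath}\|^2$. By permutation symmetry, $D$ does not depend on $i$. Since $\|\bar w_j-\bar w_i\|\le\sqrt2/r$ and $\|e_j-e_i\|\le\sqrt2$, Minkowski's inequality gives $\sqrt D\le\sqrt{D_0}+6\sqrt p$.

**The asymmetric stage.** Let $\theta=e^{-2b/d}$. Following the Gaussian test channel of rate-distortion theory, output
$$\hat w\sim N\Big(\theta\bar w+(1-\theta)e_{\hat\imath},\ \frac{\theta(1-\theta)D}{d}I_d\Big).$$
For $b=0$ this is just $\bar w$. For $b>0$, compare it with the invariant algorithm $N\big(\bar w,\frac{(1-\theta)D}{d}I_d\big)$. The expected relative entropy is
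$$\tfrac d2(\theta-1-\ln\theta)+\tfrac d2(1-\theta)=b,$$
so $b_i\le b$.

Finally, $\mathbb E\|\hat w-e_{\hat\imath}\|^2=\theta^2D+\theta(1-\theta)D=\theta D$. Therefore
$$\sqrt{\mathrm{err}_i}\le\sqrt{\theta D_0}+8\sqrt p.$$
Since $D_0\le1$ and $p\le1$, we get $\mathrm{err}_i\le\theta D_0+80\sqrt p$. Together with (5), this proves the theorem. ∎

## Appendix D. Upper bound for the wide network: Proof of Theorem 5

Let $\kappa=\sigma/\sqrt m\le\frac12$, so that $L\ge\frac25\kappa^2$. The least squares solution is $v=e_1+\zeta$, with $\zeta\sim N(0,\kappa^2I_d/d)$ and $\mathbb E\|\zeta\|^4\le3\kappa^4$. Let $\omega\in\mathbb R^d$ have i.i.d. coordinates with density $\mu$. Constants $C$ depend only on $\mu$.

Below we choose an odd, smooth, compactly supported function $\psi$ with
$$\psi'(0)>0,\qquad \mathbb E\psi'(\omega_1)=-1,\qquad \mathbb E\,\omega_1\psi(\omega_1)=0.\tag{6}$$

**The network.** Let $c^2=h/\psi'(0)$ and
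$$f(x)=w_0^\top x+\frac1h\sum_{j=1}^h\psi(c\theta_j)\,w_j^\top x.$$
Start with $w_0=0$, $\theta=0$, and $w_1,\dots,w_h$ independent copies of $\omega$. At this point $f$ vanishes, and so do its gradients with respect to $w_1,\dots,w_h$.

One step with learning rate $\frac12$ on the mean square loss gives $w_0=v$ and $c\theta_j=w_j^\top v$. The network then predicts with
$$\hat w=v+\frac1h\sum_j\psi(w_j^\top v)\,w_j.$$

**Bias and variance.** Write
$$\psi(\omega^\top v)=\psi(\omega_1)+\psi'(\omega_1)\,\omega^\top\zeta+r,\qquad \varrho=\mathbb E_\omega[r\omega].$$
By (6), $\mathbb E[\psi(\omega_1)\omega]=0$ and
$$\mathbb E[\psi'(\omega_1)\omega\omega^\top]=\operatorname{diag}(\beta,-1,\dots,-1),\qquad\beta=\mathbb E\,\omega_1^2\psi'(\omega_1).$$
Hence $\mathbb E[\hat w\mid\zeta]-e_1=(1+\beta)\zeta_1e_1+\varrho$, and
$$\mathrm{err}_1\le\frac{2(1+\beta)^2\kappa^2}{d}+2\,\mathbb E\|\varrho\|^2+\frac1h\mathbb E\big[\psi(\omega^\top v)^2\|\omega\|^2\big].\tag{7}$$

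**General $\mu$.** The three functionals in (6) are linearly independent on odd test functions. To see this, suppose that
$$c_1\mathbb E\psi'(\omega_1)+c_2\mathbb E\,\omega_1\psi(\omega_1)+c_3\psi'(0)=0$$
for all odd $\psi$. Each term vanishes for even $\psi$, so $(c_1\mu+c_3\delta_0)'=c_2x\mu$ in the sense of distributions. The right side is an integrable function, which forces $c_3=0$. Then $c_1\mu'=c_2x\mu$. As $\mu$ is not Gaussian, $c_1=c_2=0$.

So we can fix a function $\psi$ that satisfies (6) and depends only on $\mu$. Bessel's inequality, Taylor's theorem and the finite fourth moment give
$$\|\varrho\|^2\le\mathbb E_\omega r^2\le C\|\zeta\|^4.$$
Now (7) yields
$$\mathrm{err}_1\le C\kappa^2\Big(\frac1d+\kappa^2+\frac{d}{h\kappa^2}\Big).$$
This proves the claim with $h_*=d/\kappa^2$.

**Uniform $\mu$.** Here the support is $[-\ell,\ell]$ with $\ell=\sqrt3$. Fix an even smooth function $\phi\ge0$ that is supported in $[-1,1]$ and has $\phi(0)=1$. For $\kappa\le\delta\le\frac12$ let
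$$\psi(x)=\ell\,\phi\Big(\frac{x+\ell}\delta\Big)-\ell\,\phi\Big(\frac{x-\ell}\delta\Big)+\alpha x\phi(x).$$
The first two terms contribute a negative amount of order $\delta$ to $\mathbb E\,\omega_1\psi(\omega_1)$. We choose $\alpha\in(0,C\delta]$ to cancel it. Also $\psi'(0)=\alpha$ and $\mathbb E\psi'(\omega_1)=\psi(\ell)/\ell=-1$. So (6) holds, and
$$\|\psi\|_\infty+\|\psi'\|_1+|\beta|\le C,\qquad\|\psi\|_2^2\le C\delta,\qquad\|\psi''\|_1\le C/\delta.$$

First suppose $|\zeta_1|\le\frac12$. For $s\in[0,1]$, the variable $\omega_1+s\,\omega^\top\zeta$ has density at most 1 given $\omega_2,\dots,\omega_d$. In particular, $\mathbb E_\omega\psi(\omega^\top v)^2\le C\delta$. Taylor's theorem gives
$$|r|\le(\omega^\top\zeta)^2\int_0^1|\psi''(\omega_1+s\,\omega^\top\zeta)|\,ds.$$
Let $q$ be a unit vector. Bound $|\omega^\top q|$ by $\ell|q_1|+|\sum_{j>1}\omega_jq_j|$, and bound $|\omega^\top\zeta|$ in the same way. These bounds do not involve $\omega_1$, so we can integrate over $\omega_1$ first. The Cauchy–Schwarz inequality in the remaining coordinates then gives $|q^\top\varrho|\le C\|\psi''\|_1\|\zeta\|^2$. Hence $\|\varrho\|\le C\|\zeta\|^2/\delta$.

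The event $|\zeta_1|>\frac12$ has probability at most $4\kappa^2\le2\delta$. On this event, the identity
$$\varrho=\mathbb E_\omega[\psi(\omega^\top v)\omega]-\operatorname{diag}(\beta,-1,\dots,-1)\,\zeta$$
gives $\|\varrho\|\le C(1+\|\zeta\|)\le C\|\zeta\|^2$.

Altogether, $\mathbb E\|\varrho\|^2\le C\kappa^4/\delta^2$ and $\mathbb E\psi(\omega^\top v)^2\le C\delta$. Since $\|\omega\|^2\le3d$ and $h_*=d/\kappa$, inequality (7) becomes
$$\mathrm{err}_1\le C\kappa^2\Big(\frac1d+\frac{\kappa^2}{\delta^2}+\frac\delta\kappa\cdot\frac{h_*}h\Big).$$
Taking $\delta=\min\{\frac12,\ \kappa(h/h_*)^{1/3}\}$ completes the proof. ∎
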